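# Distributed Event-Triggered Algorithm with Finitely Many Transmissions for Slack Coupled Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether an event-triggered network can stop transmitting about the coupled constraints that are slack at the optimum, without knowing which they are. For the algorithm of Huang, Zeng, Meng and Sun, the answer is negative for every admissible threshold sequence. We give a constant-step primal-dual algorithm that converges exactly at the rate $O(1/k)$ for general convex objectives, and in which every constraint that is slack at some optimal solution appears in only finitely many messages. Over the infinite horizon, the constraints with slack at least $\sigma$ together cost $\tilde O(\sigma^{-2})$ scalars per agent, with no explicit dependence on their number. This order is optimal. On every graph, any convergent deterministic gradient algorithm needs $\Omega(\sigma^{-2})$ broadcasts in the worst case, even with messages of arbitrary length. In contrast, $O(\sigma^{-1})$ broadcasts suffice when the agents can solve their local problems exactly.

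## I. Introduction

In economic dispatch and flow control, agents with private costs share a list of coupled constraints, such as line limits. The list is often long. Only a few of its members bind at the optimum, and these are not known beforehand. The distributed algorithms in [2]–[4] exchange, at every iteration, vectors with one entry per constraint.

Event-triggered algorithms [1], [5], [6] let an agent broadcast only when its state has changed enough. In particular, Huang, Zeng, Meng and Sun [1] treat coupled equality and inequality constraints with constant step-sizes and summable thresholds, and their agents transmit only multipliers. The guarantees in these works concern convergence, and [5] names a bound on the amount of communication as a topic for future work. The structure of [1] suggests a concrete question. The optimal multiplier of a slack constraint is zero, and zero can be conveyed by silence. *Does the network eventually stop talking about such a constraint, and how many messages must be sent first?*

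In a centralized method, the multiplier of a constraint that is slack at the limit vanishes after finitely many steps. In a network, each agent compares its own consumption with its own share of the resource. That share can be tight in the limit although the network has slack, so the distributed problem can be degenerate even when the original one is not.

Several lines of work come close to this question. Identification is used to sparsify messages in [7], under strong convexity and nondegeneracy. Identification on degenerate problems is studied in [8], and [9] proves it for the primal-dual hybrid gradient method on linear programs. For feasibility problems with an interior point, the perceptron [10] and overrelaxed projection methods (see [11]) make finitely many corrections. Mistake bounds are turned into communication bounds in [12], which also shows that the perceptron protocol itself can need quadratically many rounds in the inverse margin. We know of no finite bound on the messages spent on slack constraints in a general convex program, where an objective and binding constraints are also present.

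This paper makes three contributions.

**c1)** We show that the algorithm of [1] can broadcast forever about a single slack affine constraint, whichever admissible thresholds are used.

**c2)** We construct an algorithm with exact convergence and an $O(1/k)$ rate that spends finitely many messages on each slack constraint, with an explicit $\tilde O(\sigma^{-2})$ bound. It needs no strong convexity, strict complementarity, error bound or compactness. It does not know $\sigma$ or which constraints are slack.

**c3)** We prove an $\Omega(\sigma^{-2})$ lower bound for all convergent deterministic gradient algorithms, with arbitrary messages and triggering rules. It separates these algorithms from algorithms that solve local subproblems.

Section II states the problem. Section III gives the algorithm and the theorems, Section IV compares the bounds on a normalized class, and Section V concludes. Proofs are in the Appendix.

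## II. Preliminaries and formulation

*Notation:* Norms are Euclidean or spectral, and $\|u\|_W^2=u^TWu$. A superscript denotes an entry of a vector. Dropping the agent index of a variable means stacking over the agents. We write $\Delta u_k=u_k-u_{k-1}$, and $\tilde O$ hides logarithmic factors.

### A. Graph theory

The $N\ge2$ agents communicate over a weighted graph $\mathcal G$ with weights $a_{il}$ and Laplacian $L$. Let $L^+$ be the pseudoinverse of $L$, and let $\chi=\lambda_{\max}(L)/\lambda_2(L)$. For a connected undirected graph, the image of $L\otimes I_m$ is $\mathcal S=\{s:\sum_is_i=0\}$.

### B. Convex property

Let $\mathcal P_K$ be the projection onto a closed convex set $K$. If $u^+=\mathcal P_K(u-\alpha v)$, then for every $z\in K$,

$$\langle v,u^+-z\rangle\le\tfrac1{2\alpha}\big(\|u-z\|^2-\|u^+-z\|^2-\|u^+-u\|^2\big).\tag{1}$$

### C. Problem formulation

As in [1], the agents solve

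$$\min_{x\in\Omega}\ f(x)=\sum_if_i(x_i)\quad\text{s.t.}\quad g(x)=\sum_ig_i(x_i)\le0,\quad\sum_ih_i(x_i)=0,\tag{2}$$

where $\Omega=\prod_i\Omega_i$, and $g_i,h_i$ take values in $\mathbb R^p,\mathbb R^q$. Put $m=p+q$, $\psi_i=(g_i,h_i)$, $\psi=\sum_i\psi_i$ and $\tilde\psi=\operatorname{col}(\psi_i)$. Put also $\Theta=\mathbb R^p_{\ge0}\times\mathbb R^q$ and $\Upsilon=\mathbb R^p_{\le0}\times\{0\}$.

**Assumption 1.** $\mathcal G$ is connected and undirected.

**Assumption 2.**

(i) Each $\Omega_i$ is closed and convex. The function $f_i$ and the entries of $g_i$ are convex and differentiable on $\Omega_i$, and $h_i$ is affine.

(ii) On $\Omega_i$, the gradient $\nabla f_i$ is $\kappa_f$-Lipschitz, the Jacobian $\nabla\psi_i$ is $\kappa_g$-Lipschitz, and $\|\nabla\psi_i\|\le G$.

(iii) The Lagrangian has a saddle point whose multiplier satisfies $\|\lambda^*\|\le\rho$, where $\rho>0$.

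With $f^*$ the optimal value, (iii) gives

$$f(x)+\lambda^{*T}\psi(x)\ge f^*\qquad\forall x\in\Omega.\tag{3}$$

For a feasible $x$, define the slack per agent of constraint $j\le p$, and the allocation that shares the slack equally:

$$\sigma_j(x)=-g^j(x)/N,\qquad s(x)=\tilde\psi(x)-\mathbf 1_N\otimes\psi(x)/N\in\mathcal S.$$

Constraint $j$ is *slack* if $\sigma_j(x^*)>0$ for at least one optimal solution $x^*$.

## III. Main results

### A. Distributed algorithm design

Write $\varpi_{i,k}=\nabla f_i(x_{i,k})+\nabla\psi_i(x_{i,k})^T\lambda_{i,k}$. The algorithm of [1] is

$$\begin{aligned}
x_{i,k+1}&=\mathcal P_{\Omega_i}\big(x_{i,k}-2\alpha\varpi_{i,k}+\alpha\varpi_{i,k-1}\big),\\
\lambda_{i,k+1}&=\mathcal P_\Theta\Big(\lambda_{i,k}+2\alpha\psi_i(x_{i,k})-\alpha\psi_i(x_{i,k-1})-\alpha s_{i,k}-\alpha\beta\sum_la_{il}(\tilde\lambda_{i,k}-\tilde\lambda_{l,k})\Big),\\
s_{i,k+1}&=s_{i,k}+\beta\sum_la_{il}(\tilde\lambda_{i,k+1}-\tilde\lambda_{l,k+1}).
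\end{aligned}$$

Here $\tilde\lambda_i$ is the last broadcast value, which is refreshed when $\|\lambda_{i,k}-\tilde\lambda_{i,k-1}\|>\varepsilon_{i,k}$. Let $\kappa_c$ be a Lipschitz constant of $\Phi=(\nabla f+\nabla\tilde\psi^T\lambda,-\tilde\psi)$. The parameters are *admissible* if $\alpha<1/(3\kappa_c)$, $\alpha\beta\lambda_{\max}(L)\le1-3\alpha\kappa_c$, and $E_k=\max_i\varepsilon_{i,k}$ is nonincreasing and summable.

**Proposition 1.** *Take two agents joined by an edge, and any parameters that are admissible for $\kappa_c=2$. There is an instance with this $\kappa_c$ and a single affine inequality, with slack at least $1/4$ at an optimal solution, on which the algorithm of [1] broadcasts infinitely often when started from zero.*

The obstruction is that an agent can keep asking for smaller and smaller additions to its share. We therefore add a surcharge to every positive multiplier, so that each request has a minimum size.

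Start from $x_{i,0}\in\Omega_i$, $\lambda_{i,0}=\tilde\mu_{i,0}=s_{i,0}=0$ and $r_{i,-1}=r_{i,0}=\psi_i(x_{i,0})$. For $k\ge1$, set

$$\begin{aligned}
\lambda_{i,k}&=\mathcal P_\Theta\big(\lambda_{i,k-1}+\alpha(2r_{i,k-1}-r_{i,k-2})\big),&&\text{(4a)}\\
\mu_{i,k}&=\lambda_{i,k}+\delta_{i,k},&&\text{(4b)}\\
x_{i,k}&=\mathcal P_{\Omega_i}\big(x_{i,k-1}-\alpha\nabla f_i(x_{i,k-1})-\alpha\nabla\psi_i(x_{i,k-1})^T\mu_{i,k}\big),&&\text{(4c)}\\
s_{i,k}&=s_{i,k-1}+\beta\sum_la_{il}(\tilde\mu_{i,k}-\tilde\mu_{l,k}),&&\text{(4d)}\\
r_{i,k}&=\psi_i(x_{i,k-1})+\nabla\psi_i(x_{i,k-1})\Delta x_{i,k}-s_{i,k}.&&\text{(4e)}
\end{aligned}$$

We call $\mu_i$ the *price* of agent $i$. The surcharge $\delta_i$ is defined as follows.

For $j\le p$, a *run* of the pair $(i,j)$ is a maximal interval of iterations on which $\lambda^j_{i,k}>0$. A run receives a label $(u,v)$ when it starts. The label means that this is the $u$-th run of $(i,j)$, and that $j$ is the $v$-th constraint to start a $u$-th run at agent $i$. Ties are broken by index. Throughout the run,

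$$\delta^j_{i,k}=\theta\varphi(uv),\qquad\varphi(w)=\big(3w\ln^3(ew)\big)^{-1/2},\tag{5}$$

where $\theta>0$ is arbitrary. All other entries of $\delta_{i,k}$ are zero.

The trigger of [1] is applied to the price:

$$\tilde\mu_{i,k}=\begin{cases}\mu_{i,k},&\|\mu_{i,k}-\tilde\mu_{i,k-1}\|>\varepsilon_{i,k},\\ \tilde\mu_{i,k-1},&\text{otherwise.}\end{cases}\tag{6}$$

In the first case, agent $i$ broadcasts the list of the *nonzero* entries of $\mu_{i,k}$, with their indices.

**Algorithm 1** (iteration $k$ at agent $i$)

1. Update the multiplier by (4a).
2. Label the runs that have just started, and form the price by (4b) and (5).
3. Test (6), and broadcast if it is triggered.
4. Perform (4c)–(4e).

**Assumption 3.** $E=\sum_k\max_i\varepsilon_{i,k}<\infty$. Zero thresholds are allowed.

**Remark 1.** The linearized constraint in (4e) is taken from the constraint extrapolation method of Boob, Deng and Lan [13]. We need it because the multipliers range over an unbounded set, so $\Phi$ is globally Lipschitz only when the Jacobians $\nabla g_i$ are constant. The surcharge is related to the vanishing, nonsummable overrelaxations used for feasibility problems [11]. Here it must also be harmless for binding constraints. This is why it is constant along a run. The rank $v$ prevents its total cost from growing with $p$.

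### B. Convergence analysis

Choose positive step-sizes with

$$\alpha(\kappa_f+2\rho\kappa_g)\le\tfrac14,\qquad\alpha G\le\tfrac1{17},\qquad\alpha\beta\lambda_{\max}(L)\le\tfrac1{16}.\tag{7}$$

Let $W=\beta^{-1}L^+\otimes I_m$. For feasible $x$, put

$$B(x)=\frac{\|x_0-x\|^2+N(4\rho^2+\theta^2+E^2)}{\alpha}+\|s(x)\|_W^2.\tag{8}$$

**Theorem 1.** *Under Assumptions 1–3 and (7), $x_k$ converges to an optimal solution, all prices $\mu_{i,k}$ converge to a common optimal multiplier, and $s_k$ converges. For every optimal $x^*$, the average $\hat x_t=\frac1t\sum_{k=1}^tx_k$ satisfies*

$$|f(\hat x_t)-f^*|\le\frac{B(x^*)}t,\qquad\|\mathcal P_\Theta(\psi(\hat x_t))\|\le\frac{B(x^*)}{\rho t}.\tag{9}$$

The second quantity in (9) is the constraint violation.

### C. Communication analysis

For a set $J$ of inequality constraints, let $n_i(J,t)$ count the pairs $(j,k)$ with $j\in J$, $k\le t$ and $\mu^j_{i,k}>0$. It bounds the number of entries with index in $J$ that agent $i$ transmits up to iteration $t$.

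**Theorem 2.** *Under the conditions of Theorem 1, let $x$ be feasible, $x^*$ optimal and $\sigma>0$. Put $J=\{j:\sigma_j(x)\ge\sigma\}$ and $p_0=p-|J|$. For every $t$ there are numbers $z_i\ge0$ such that*

$$n_i(J,t)\le C(1+p_0)\,z_i^2\ln^3\big(e+(1+p_0)z_i\big),\qquad\sum_iz_i\le\frac{B(x)+B(x^*)+t(f(x)-f^*)}{\theta\sigma},\tag{10}$$

*where $C$ is an absolute constant. In particular:*

*(i) Taking $x=x^*$, the bound holds for $t=\infty$, with $\sum_iz_i\le2B(x^*)/(\theta\sigma)$. Every slack constraint appears in only finitely many messages.*

*(ii) If $q=0$ and $J$ contains all the constraints, agent $i$ broadcasts at most $2n_i(J,t)$ times up to iteration $t$. Hence, if $q=0$ and all constraints are slack, the network falls silent for good.*

**Remark 2.** Taking for $x$ a strictly feasible point gives $p_0=0$. Then each agent transmits $\tilde O(t^2)$ inequality entries in $t$ iterations, whether or not the constraints bind. The usual count is $pt$.

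We next show that the order $\sigma^{-2}$ cannot be improved. Let $\mathcal C(p,\sigma)$ be the class of instances of (2) that satisfy Assumption 2(i)–(ii), have $q=0$, and meet the following conditions:

- $\kappa_f,\kappa_g\le1$, $G\le2$, and each $\Omega_i$ has diameter at most $3$.
- $\|g_i(x_i)-g_l(x_l)\|\le3$ for all $i,l$ and all $x\in\Omega$.
- Some minimizer of $f$ over $\Omega$ satisfies $\sigma_j\ge\sigma$ for every $j$.

A *gradient algorithm* is any deterministic procedure of the following kind. In each iteration, agent $i$ evaluates $f_i$ and $\nabla f_i$ at finitely many points of $\Omega_i$. It may then broadcast an arbitrary message, and it outputs a point of $\Omega_i$. The agents may know $\sigma$, the graph, and all the sets $\Omega_l$ and functions $g_l$. The algorithm is *convergent* on a class if the objective error and the violation of its outputs tend to zero on every instance. No rate is required.

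**Theorem 3.** *Fix any graph. Let $d,T\ge1$ be integers with $2d\le p$ and $12\cdot3^T\sigma\sqrt d<1$. For every gradient algorithm that is convergent on $\mathcal C(p,\sigma)$, there is an instance in this class on which more than $N/6$ agents each broadcast at least $\lfloor dT/4\rfloor$ times. If $\sigma=0$, there is an instance with infinitely many broadcasts.*

**Remark 3.** With $T=1$ and $d$ of order $\sigma^{-2}$, the bound is $\Omega(\sigma^{-2})$. For fixed $p\ge2$, it is $\Omega(p\ln(1/\sigma))$ as $\sigma\to0$. The case $\sigma=0$ shows that slackness in Theorem 2(i) cannot be weakened to $\lambda^*=0$.

## IV. Example

We compare the bounds analytically on $\mathcal C(p,\sigma)$, with $0<\sigma\le1$.

*Algorithm 1.* Take $\rho=\theta=1$, $E\le1$, $\alpha=1/(34\sqrt\chi)$ and $\beta=1/(16\alpha\lambda_{\max}(L))$. Then (7) holds, and

$$B(x^*)\le15N/\alpha+144\alpha\chi N=O(N\sqrt\chi).$$

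By Theorem 1, the error per agent is $O(\sqrt\chi/t)$. By Theorem 2 and Markov's inequality, at least $90\%$ of the agents each transmit

$$O\big(\chi\sigma^{-2}\ln^3(e+\chi/\sigma)\big)$$

entries and broadcasts in total, for any $p$. Every agent obeys the same bound with $N^2\chi$ in place of $\chi$. Since $1/6>1/10$, this matches Theorem 3 up to the logarithm once $p\ge\sigma^{-2}$. The match holds on every fixed graph, and uniformly in $N$ on graphs with bounded $\chi$.

*Exact local solvers.* Suppose that $\sigma$ is known and that agent $i$ can project onto $X_i=\arg\min_{\Omega_i}f_i$. Run Algorithm 1 with the sets $X_i$, zero objectives, and the constraints $g_i+\sigma\mathbf 1_p$. This problem is feasible. By (9), every entry of $g(\hat x_t)+N\sigma\mathbf 1_p$ is at most $B/t$, where $B=O(N\sqrt\chi)$. After $t=O(\sqrt\chi/\sigma)$ iterations, $\hat x_t$ is therefore an exact solution of (2), and the agents stop.

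For reaching a prescribed accuracy, local gradient steps can replace exact local solves at no cost in the order of communication [15]. Theorem 3 shows that this fails for the total number of broadcasts, where the orders are $\sigma^{-2}$ and $\sigma^{-1}$.

*Few constraints.* For small $p$, the volume argument used in [12] does better than Algorithm 1, if no rate is required. Agent $i$ queries a dense sequence in $\Omega_i$. Let $X_{i,k}$ be the set of points of $\Omega_i$ at which all its tangent planes lie at or below its best observed value. These compact convex sets decrease to $X_i$.

All agents keep a polytope, initially $\{s\in\mathcal S:\|s\|_\infty\le4\}$, and use its centroid $s$ as the allocation. Agent $i$ outputs a point of $X_{i,k}$ with $g_i\le s_i$. If there is none, it waits for its turn and floods a half-space that contains $g_i(X_{i,k})+\mathbb R^p_{\ge0}$ but not $s_i$. All agents then cut the polytope with this half-space.

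No cut removes a point of $s(x^*)+\{u\in\mathcal S:\|u\|_\infty\le\sigma\}$. Each cut leaves at most a fraction $1-1/e$ of the volume [16]. So there are $O(Np\ln(4/\sigma))$ cuts, each costing one broadcast per agent. After the last cut, the outputs are feasible and their cost tends to $f^*$.

Together with Theorem 3, this settles the optimal count on every fixed graph. For $p\ge2$ and small $\sigma$, it is $\min\{p,\sigma^{-2}\}$ broadcasts per agent, up to powers of $\ln(1/\sigma)$.

## V. Conclusion

A slack coupled constraint needs only finitely many messages, and this is compatible with exact $O(1/k)$ convergence in the presence of binding constraints. The dimension-free cost is $\sigma^{-2}$, up to logarithms. We have not shown that the factors $\chi$ and $1+p_0$ are necessary, and the lower bound covers deterministic algorithms only. Theorem 2 bounds the number of messages, but not the time of the last one.

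## Appendix

We first collect the estimates for Algorithm 1. Put $e_k=\tilde\mu_k-\mu_k$, so that $\|e_k\|\le\sqrt N\max_i\varepsilon_{i,k}$. Note that $s_k\in\mathcal S$, $\mu_k\in\Theta^N$ and $\Delta r_0=0$.

**Lemma 1.** *For $x\in\Omega$, $\lambda\in\Theta^N$ and $s\in\mathcal S$, let*

$$V_k=\tfrac1{2\alpha}\|x_k-x\|^2+\tfrac1{2\alpha}\|\lambda_k-\lambda\|^2+\tfrac12\|s_k-s\|_W^2+\langle\lambda_k-\lambda,\Delta r_k\rangle.$$

*Then, for $k\ge1$,*

$$\begin{aligned}
&f(x_k)-f(x)+\langle\lambda+\delta_k,r_k\rangle-\langle\mu_k,\tilde\psi(x)-s\rangle\\
&\quad\le V_{k-1}-V_k-\tfrac{1-\alpha\kappa_f}{2\alpha}\|\Delta x_k\|^2-\tfrac1{4\alpha}\|\Delta\lambda_k\|^2-\tfrac12\|\Delta s_k\|_W^2+\alpha\|\Delta r_{k-1}\|^2+\langle e_k,s_k-s\rangle.
\end{aligned}\tag{11}$$

*Proof.* Convexity and smoothness give

$$f(x_k)-f(x)\le\langle\nabla f(x_{k-1}),x_k-x\rangle+\tfrac{\kappa_f}2\|\Delta x_k\|^2.$$

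Convexity of the constraints and (4e) give

$$\langle\mu_k,r_k+s_k-\tilde\psi(x)\rangle\le\langle\mu_k,\nabla\tilde\psi(x_{k-1})(x_k-x)\rangle.$$

Applying (1) to (4c), we obtain

$$f(x_k)-f(x)+\langle\mu_k,r_k+s_k-\tilde\psi(x)\rangle\le\tfrac1{2\alpha}\big(\|x_{k-1}-x\|^2-\|x_k-x\|^2\big)-\tfrac{1-\alpha\kappa_f}{2\alpha}\|\Delta x_k\|^2.$$

By (4d), $W\Delta s_k$ is the projection of $\tilde\mu_k$ onto $\mathcal S$. Hence

$$\langle\mu_k,s-s_k\rangle=\tfrac12\big(\|s_{k-1}-s\|_W^2-\|s_k-s\|_W^2-\|\Delta s_k\|_W^2\big)+\langle e_k,s_k-s\rangle.$$

Finally, $r_k=(2r_{k-1}-r_{k-2})+\Delta r_k-\Delta r_{k-1}$. Applying (1) to (4a) gives

$$\begin{aligned}
\langle\lambda-\lambda_k,r_k\rangle\le{}&\tfrac1{2\alpha}\big(\|\lambda_{k-1}-\lambda\|^2-\|\lambda_k-\lambda\|^2-\|\Delta\lambda_k\|^2\big)\\
&+\langle\lambda_{k-1}-\lambda,\Delta r_{k-1}\rangle-\langle\lambda_k-\lambda,\Delta r_k\rangle+\langle\Delta\lambda_k,\Delta r_{k-1}\rangle.
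\end{aligned}$$

Bound the last term by $\frac1{4\alpha}\|\Delta\lambda_k\|^2+\alpha\|\Delta r_{k-1}\|^2$, and add the last three relations. ∎

**Lemma 2.** *At each agent, the squared surcharges sum to at most $\theta^2$, counting one term per run. Moreover,*

$$\sum_{k=1}^t\langle\delta_k,r_k\rangle\ge-\frac{N\theta^2}{2\alpha}-\alpha\sum_{k=1}^t\|\Delta r_k\|^2.\tag{12}$$

*Proof.* The runs of one agent have distinct labels. Comparing sums with integrals gives

$$\sum_{u,v\ge1}\frac1{uv(1+\ln u+\ln v)^3}\le1+2\int_0^\infty\frac{da}{(1+a)^3}+\int_0^\infty\!\!\int_0^\infty\frac{da\,db}{(1+a+b)^3}=\frac52.$$

This proves the first claim.

Fix a pair $(i,j)$ and omit its indices. During a run, the projection in (4a) is inactive on this entry, so $r_k=\Delta\lambda_k/\alpha+\Delta r_k-\Delta r_{k-1}$. Suppose that the run starts at $k_1$ and contains $k_2$. Then $\lambda_{k_1-1}=0$, and

$$\sum_{k=k_1}^{k_2}r_k=\lambda_{k_2}/\alpha+\Delta r_{k_2}-\Delta r_{k_1-1}.\tag{13}$$

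Multiply by the surcharge $\delta$ of the run. Since $\lambda_{k_2}>0$, the product is at least

$$-\frac{\delta^2}{2\alpha}-\alpha\big(|\Delta r_{k_2}|^2+|\Delta r_{k_1-1}|^2\big).$$

Take for $k_2$ the last index of the run that does not exceed $t$. The indices $k_1-1$ and $k_2$ are all distinct over the runs of one pair. Summing over runs and pairs proves (12). ∎

**Proposition 2.** *Let $x$ be feasible, $x^*$ optimal, and $\nu\in\Theta$ with $\|\nu\|\le2\rho$. Define*

$$\begin{aligned}D_t={}&\tfrac1{2\alpha}\|x_t-x\|^2+\tfrac1{4\alpha}\|\lambda_t-\mathbf 1_N\otimes\nu\|^2+\tfrac12\|s_t-s(x)\|_W^2\\&+\tfrac14\sum_{k=1}^t\big(\tfrac1\alpha\|\Delta x_k\|^2+\tfrac1\alpha\|\Delta\lambda_k\|^2+\|\Delta s_k\|_W^2\big).\end{aligned}$$

*Then*

$$\sum_{k=1}^t\Big[f(x_k)+\nu^T\psi(x_k)-f(x)+\sum_i\sum_{j\le p}\sigma_j(x)\mu^j_{i,k}\Big]+D_t\le B(x)+B(x^*).\tag{14}$$

*If $x=x^*$, the right side can be replaced by $B(x^*)$.*

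*Proof.* For a step of length $\ell$, the error in linearizing $\psi_i$ is at most $\min\{\kappa_g\ell^2/2,\,2G\ell\}$. Since $\sum_is_{i,k}=0$, the first bound gives, for every $\nu$,

$$\langle\mathbf 1_N\otimes\nu,r_k\rangle\ge\nu^T\psi(x_k)-\tfrac{\kappa_g}2\|\nu\|\,\|\Delta x_k\|^2.\tag{15}$$

With $\Delta x_0=0$, the second bound gives

$$\|\Delta r_k\|\le G\|\Delta x_k\|+2G\|\Delta x_{k-1}\|+\|\Delta s_k\|.$$

By (7), $\|u\|^2\le\|u\|_W^2/(16\alpha)$ for $u\in\mathcal S$, and $36\alpha G^2\le1/(8\alpha)$. Consequently,

$$2\alpha\sum_{k=1}^t\|\Delta r_k\|^2\le\frac1{8\alpha}\sum_{k=1}^t\|\Delta x_k\|^2+\frac14\sum_{k=1}^t\|\Delta s_k\|_W^2.\tag{16}$$

Sum (11) with $\lambda=\mathbf 1_N\otimes\nu$ and $s=s(x)$. For this choice,

$$-\langle\mu_k,\tilde\psi(x)-s\rangle=\sum_i\sum_{j\le p}\sigma_j(x)\mu^j_{i,k}.$$

In $V_t$, bound the inner product below by $-\frac1{4\alpha}\|\lambda_t-\lambda\|^2-\alpha\|\Delta r_t\|^2$. Then use (12), (15), (16) and $(\kappa_f+\kappa_g\|\nu\|)/2\le1/(8\alpha)$. The left side of (14) is at most

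$$B_0(x)+c\max_{1\le k\le t}\|s_k-s(x)\|_W,\tag{17}$$

where $c=\sqrt NE/(4\sqrt\alpha)$ and $B_0(x)=B(x)/2-8c^2$.

Take $x=x^*$ and $\nu=\lambda^*$. By (3), the brackets in (14) are nonnegative. So $S=\max_{1\le k\le t}\|s_k-s(x^*)\|_W$ satisfies $S^2/2\le B_0(x^*)+cS$. Combining this with $cS\le S^2/4+c^2$ gives $cS\le B_0(x^*)+2c^2$. Hence (17) is at most $B(x^*)$ when $x=x^*$.

For general $x$, use $\|s_k-s(x)\|_W\le S+\|s(x^*)\|_W+\|s(x)\|_W$, and apply $c\|s(\cdot)\|_W\le B_0(\cdot)+c^2/2$ at $x$ and at $x^*$. Then (17) is at most $2B_0(x)+2B_0(x^*)+3c^2\le B(x)+B(x^*)$. ∎

The two negative results use a resisting oracle, in the tradition of [14]. It can shrink the set of minimizers at any time without contradicting its earlier answers.

**Lemma 3.** *Let $Y_0$ be a compact box with nonempty interior, $I_0=[0,1]$ and $\Omega_0=Y_0\times I_0$. Points $\xi_k\in\Omega_0$ and nonempty closed boxes $Y_k\subseteq Y_{k-1}$ are presented one pair at a time. Using only the pairs presented so far, one can answer each pair with a value, a gradient, and a closed interval $I_k\subset I_{k-1}$ of length $3^{-k}$, so that the following holds. For every infinite sequence of pairs, some convex $f\ge0$ with 1-Lipschitz gradient on $\Omega_0$ agrees with all the answers and has zero set $\bigcap_k(Y_k\times I_k)$.*

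*Proof.* Let $I_k$ be an outer third of $I_{k-1}$ that misses the last coordinate of $\xi_k$, and put $Z_k=Y_k\times I_k$. Start from $\phi_0=0$. For a small $\eta>0$, define

$$H=\eta\operatorname{dist}^2(\cdot,Z_k)-\phi_{k-1},\qquad\phi_k=\phi_{k-1}+\tfrac12H_+^2,$$

where $H_+=\max\{H,0\}$. The answer is $\phi_k(\xi_k)$ and $\nabla\phi_k(\xi_k)$.

By induction, $\phi_k\ge0$ has zero set $Z_k$, and its gradient vanishes there. In particular, $\phi_{k-1}$ is positive at $\xi_1,\dots,\xi_{k-1}$. For small $\eta$, we have $H<0$ at these points, so the earlier answers are preserved.

The map $(a,b)\mapsto a+\frac12(b-a)_+^2$ is convex and nondecreasing in both arguments on $\{a\ge0,\ 0\le b\le1\}$. Hence $\phi_k$ is convex once $\eta\operatorname{diam}^2\Omega_0\le1$.

The gradient of the increment is $H_+\nabla H$. Its Lipschitz constant is at most

$$\sup_{\{H>0\}}\|\nabla H\|^2+\operatorname{Lip}(\nabla H)\sup H_+.$$

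As $\eta\to0$, the set $\{H>0\}$ lies in arbitrarily small neighborhoods of $Z_{k-1}$, where $\nabla\phi_{k-1}$ is small. So this bound tends to zero. Choose $\eta$ so that the increment, its gradient and this Lipschitz constant are all at most $2^{-k}$. The increasing limit $f=\lim\phi_k$ has the required properties. ∎

The last lemma records what we use from [1].

**Lemma 4 ([1, Theorem 1 and its proof]).** *For affine constraints and admissible parameters, the state $\zeta_k=(x_k,\lambda_k,s_k)$ of the algorithm of [1] converges to a fixed point. For every fixed point $\zeta^*$ with $s^*\in\mathcal S$, and every $k_0\ge1$,*

$$\sup_{k\ge k_0}\|\zeta_k-\zeta^*\|\le C_0\Big(\|\zeta_{k_0}-\zeta^*\|+\|\Delta\zeta_{k_0}\|+\sum_{k\ge k_0}E_k\Big),\tag{18}$$

*where $C_0$ depends only on $\alpha$, $\beta$, $\kappa_c$ and the graph.*

The proof in [1] gives a Lyapunov function that lies between constant multiples of $\|\zeta_k-\zeta^*\|^2$ and $\|\zeta_k-\zeta^*\|^2+\|\Delta\zeta_k\|^2$. It increases in one step by at most a constant multiple of $E_k\|\zeta_{k+1}-\zeta^*\|$. Summing from $k_0$ and maximizing over $k$ gives (18).

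### A. Proof of Theorem 1

Let $\omega=\|\mathcal P_\Theta(\psi(\hat x_t))\|$. Use (14) with $x=x^*$, apply Jensen's inequality, and maximize over $\nu$. This gives

$$f(\hat x_t)-f^*+2\rho\omega\le B(x^*)/t.$$

By (3), $f(\hat x_t)-f^*\ge-\rho\omega$. These two inequalities imply (9).

Now take $\nu=\lambda^*$ in (14). The sequences $x_k,\lambda_k,s_k$ are bounded, and their increments are square summable. By (16), so is $\Delta r_k$. An entry of $\delta_k$ is eventually constant if its pair has finitely many runs, and tends to zero otherwise. Thus $\delta_k$ has a limit $\delta_\infty$.

Let $(x^\circ,\lambda^\circ,s^\circ)$ be a cluster point. Put $\mu^\circ=\lambda^\circ+\delta_\infty$ and $r^\circ=\tilde\psi(x^\circ)-s^\circ$. Passing to the limit in (4) gives the following.

- By (4d), $\mu^\circ=\mathbf 1_N\otimes\nu^\circ$ for some $\nu^\circ\in\Theta$.
- By (4c), $x^\circ$ minimizes $f+\nu^{\circ T}\psi$ over $\Omega$.
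- By (4a), $r^\circ\in\Upsilon^N$ and $\langle\lambda^\circ,r^\circ\rangle=0$.

A positive entry of $\delta_\infty$ belongs to an infinite run. There the projection is inactive, so the same entry of $r^\circ$ is zero. Hence $\langle\mu^\circ,r^\circ\rangle=0$. Summing over the agents gives $\psi(x^\circ)\in\Upsilon$ and $\nu^{\circ T}\psi(x^\circ)=0$. So $(x^\circ,\nu^\circ)$ is a saddle point.

Apply (11) at $(x^\circ,\lambda^\circ,s^\circ)$. We have $\langle\mu_k,r^\circ\rangle\le0$. By (15) and the saddle property,

$$f(x_k)-f^*+\langle\mu^\circ,r_k\rangle\ge-\tfrac{\kappa_g}2\|\nu^\circ\|\,\|\Delta x_k\|^2.$$

Therefore

$$V_k\le V_{k-1}-\langle\delta_k-\delta_\infty,r_k\rangle+\varrho_k,$$

where $\varrho_k\ge0$ is summable.

We claim that the series $\sum_k\langle\delta_k-\delta_\infty,r_k\rangle$ converges. A pair with finitely many runs contributes finitely many nonzero terms. For any other pair, (13) shows that a complete run $[k_1,k_2]$ contributes

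$$\delta\big(|\Delta\lambda_{k_2+1}|/\alpha+\Delta r_{k_2}-\Delta r_{k_1-1}\big).$$

These contributions are absolutely summable, by Lemma 2 and the Cauchy–Schwarz inequality. The partial sums within a run tend to zero, by (13), because $\delta\to0$ and $\lambda_k$ is bounded. This proves the claim.

It follows that the bounded sequence $V_k$ converges. Its limit is zero along a subsequence, and $\Delta r_k\to0$. Hence $(x_k,\lambda_k,s_k)\to(x^\circ,\lambda^\circ,s^\circ)$ and $\mu_k\to\mu^\circ$. ∎

### B. Proof of Theorem 2

Define

$$z_i=\frac1{\theta\sigma}\sum_{k\le t}\sum_{j\le p}\sigma_j(x)\mu^j_{i,k}.$$

Inequality (14) with $\nu=\lambda^*$, together with (3), gives the stated bound on $\sum_iz_i$.

Fix $i$, and suppose that $n=n_i(J,t)\ge1$. Consider a run of a constraint in $J$ that starts by time $t$, with label $(u,v)$. At that moment, $v$ constraints have each started at least $u$ runs. Let $v_J\ge1$ of them belong to $J$. Then $v\le p_0+v_J\le(1+p_0)v_J$. Every run contributes at least one to $n$, so $uv_J\le n$. It follows that

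$$uv\le w:=(1+p_0)n.$$

Each of the $n$ positive prices is therefore at least $\theta\varphi(w)$. So $n\varphi(w)\le z_i$, that is,

$$n\le3(1+p_0)z_i^2\ln^3(ew).\tag{19}$$

For $w\ge1$, we have $\ln^3(ew)\le C_1\sqrt w$ with an absolute constant $C_1$. Then (19) gives $w\le9C_1^2(1+p_0)^4z_i^4$. Substituting this into the logarithm in (19) proves (10).

Part (i) follows by letting $t\to\infty$. For (ii), every nonempty message contributes at least one to $n_i(J,t)$. By (6) and $\tilde\mu_{i,0}=0$, an empty message can only follow a nonempty one. If all constraints are slack, averaging optimal solutions gives one at which they are slack simultaneously, and (i) applies. ∎

### C. Proof of Theorem 3

*The instances.* Let $Y_0=[-d^{-1/2},d^{-1/2}]^d$. Take

$$x_i=(y_i,w_i)\in Y_0\times[0,1],\qquad g_i=(y_i-\sigma\mathbf 1_d,\,-y_i-\sigma\mathbf 1_d),$$

padded with entries $-\sigma$ if $p>2d$. Feasibility means $|\sum_iy_i^j|\le N\sigma$ for every $j$.

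Call $M=\lfloor N/2\rfloor\ge N/3$ of the agents *sources*. Each source has its own oracle from Lemma 3, with box $Y_0$ initially. We may assume that it queries in every iteration. The other agents have $f_i=0$. Whatever the boxes are, these agents can cancel the sum of the sources' vectors $y_i$. So every resulting instance belongs to $\mathcal C(p,\sigma)$ and has $f^*=0$.

To *trisect* coordinate $j$ of a source means to replace the $j$-th side of its box by the upper or the lower third of that side.

*Forcing one broadcast.* Suppose that, after iteration $k_0$, a set $U$ of at least $M/4$ sources have each had coordinate $j$ trisected fewer than $T$ times. Consider two continuations. In one, all members of $U$ take the upper third of that side. In the other, they all take the lower third. No further box changes are made.

Assume that no member of $U$ broadcasts again in either continuation. Then the agents outside $U$ behave identically in both. The objective tends to zero in both, so the outputs of each member of $U$ approach its box. The two values of $\sum_iy_i^j$ therefore differ, in the limit inferior, by at least

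$$|U|\cdot2d^{-1/2}3^{-T}\ge\tfrac N6d^{-1/2}3^{-T}>2N\sigma.$$

This contradicts asymptotic feasibility. So in one of the continuations some member of $U$ broadcasts. Let $i$ be a first one to do so, at iteration $k_1$.

In the actual execution, trisect only for $i$, in the same direction. Suppose that no member of $U$ broadcasts after $k_0$ and before $k_1$. Then $i$ and the agents outside $U$ see exactly what they see in that continuation, so $i$ broadcasts at $k_1$. In either case, one trisection forces a broadcast by a member of $U$ by iteration $k_1$.

*Counting.* Put $Q=\lfloor dT/4\rfloor$. Call a source *light* while it has made fewer than $Q$ broadcasts. Repeat the step above, with $U$ consisting of light sources, for as long as possible. Each step uses one trisection and forces a broadcast by a light source. So there are at most $MQ\le MdT/4$ steps.

Suppose that at least $M/2$ sources are light when no step is possible. Then, for every $j$, more than $M/4$ sources have had coordinate $j$ trisected $T$ times. This requires more than $MdT/4$ steps, a contradiction. Hence more than $M/2\ge N/6$ sources have each broadcast at least $Q$ times. Leave the boxes unchanged from then on. Lemma 3 supplies a fixed instance with this execution.

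If $\sigma=0$, the forcing step works with $U$ a single source and any side of positive length. It can therefore be repeated forever, and Lemma 3 again supplies the instance. ∎

### D. Proof of Proposition 1

Agent 1 has the variable $(y,w)\in[0,1]^2$, the constraint function $g_1=y$, and an oracle from Lemma 3 with box $[\gamma,1]$. Agent 2 has $\Omega_2=\{0\}$, $f_2=0$ and $g_2=-1$. Then $\kappa_c=2$ is valid. We shall raise $\gamma$ from $0$ while keeping $\gamma\le1/2$, so the slack at $y=\gamma$ is at least $1/4$.

At any moment, call *continuation* the execution in which $\gamma$ is never changed again. It is an execution on a fixed instance. Let $w^*$ be the point common to its intervals $I_k$. The fixed points with $s\in\mathcal S$ are given by

$$w=w^*,\qquad\lambda=0,\qquad\gamma\le y\le s_1\le1,\qquad s_2=-s_1.$$

By Lemma 4, the continuation converges to one of them, which we denote by $\zeta^\infty$. For $\gamma=0$, the objective depends on $w$ alone, so $y^\infty=s_1^\infty=0$. If some continuation has infinitely many broadcasts, we are done. Otherwise, in every continuation $s_k$ is constant after the last broadcast, since its increments are then constant and it converges.

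An *$\eta$-step* is the following operation. Wait until an iteration $k_0$, after the last broadcast and after the previous step, at which

$$\|\zeta_{k_0}-\zeta^\infty\|+\|\Delta\zeta_{k_0}\|+\sum_{k\ge k_0}E_k+3^{-k_0}\le\eta.$$

Then set $\gamma=y^\infty+\eta$.

The new continuation has a fixed point with $y=\gamma$ and $s_1=s_1^\infty+\eta$. Its $w$-coordinate is within $3^{-k_0}$ of the old one. This fixed point is within $O(\eta)$ of $\zeta_{k_0}$. By (18), the step changes $s_1^\infty$ by at most $C_2\eta$, where $C_2\ge1$ does not depend on the step.

If the step causes no broadcast, then $s_1^\infty$ is unchanged, while $y^\infty$ grows by at least $\eta$. Since $y^\infty\le s_1^\infty$, finitely many $\eta$-steps must cause a broadcast. Only the last of them changes $s_1^\infty$.

Do this successively for $\eta_n=2^{-n}/(4C_2)$, $n=1,2,\dots$. Throughout, $s_1^\infty\le1/4$ and $\gamma\le1/2$, as required. The resulting execution has infinitely many broadcasts. By Lemma 3, it is the execution on a single instance. ∎
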